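# A Pinsker Inequality and a Minimax Lower Bound for Robust-Equitable Dependence Measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Features are often ranked by a measure of their dependence with the response. Ding et al. (2017) call such a measure *robust-equitable* if it equals $p$ whenever a proportion $p$ of singular signal is hidden in independent noise. Their robust copula dependence (RCD), the total variation distance from independence, is one of many measures with this property. In this paper, we ask whether any of the others can be much smaller than RCD, or easier to estimate. We assume no formula for the measure $D$, only that it is *regular*: lower semicontinuous, quasi-convex, and with a ranking that is unchanged by background noise. We prove that a regular measure that is robust-equitable and self-equitable satisfies $D\ge\kappa\,\mathrm{RCD}^\beta$ for some $\kappa>0$ and $\beta<2$, and that no single $\beta<2$ serves for all such measures. We also prove that every regular robust-equitable measure is, up to logarithms, exactly as hard to estimate as the copula density over a Hölder ball. Hence none improves on the polynomial rate of RCD. If the ranking may change with background noise, a bivariate measure with both equitability properties can be estimated at the rate $n^{-1/2}$.

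**Keywords:** dependence measure, copula, equitability, Pinsker inequality, minimax risk

## 1. Introduction

A filter method for feature selection scores each feature by a dependence measure and keeps the features with the highest scores. It can fail because the measure gives a low score to a strong relationship of unexpected form, or because the scores cannot be estimated well enough to be compared.

Equitability (Reshef et al., 2011) addresses the first failure. Kinney and Atwal (2014) formalized it as *self-equitability*, an invariance under transformations that lose no information. Ding et al. (2017) added *robust-equitability* for signals hidden in background noise. Among the $L_\alpha$ distances of the copula density from the uniform density, they showed that only $\alpha=1$ has both properties. This gives RCD, which is the measure of Silvey (1964). They also estimated RCD at the rate $n^{-1/4}$, in two dimensions, over a class on which mutual information cannot be estimated consistently.

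That argument selects RCD from a one-parameter family. Later measures that are maximal on singular copulas, such as the Hellinger correlation (Geenens and Lafaye de Micheaux, 2022) and the coverage correlation (Yang et al., 2025), also come from $f$-divergences. Robust-equitability itself, however, prescribes no value at any absolutely continuous copula other than independence. One could therefore hope to design a robust-equitable measure that behaves on smooth copulas like a kernel or $L_2$ measure, and is as easy to estimate. We ask whether this is possible.

Existing tools depend on a formula for the measure. Bradley et al. (1987) determined the dominations between measures defined by norms of the covariance form. Pinsker-type inequalities are well understood for $f$-divergences (Gilardoni, 2010; Agrawal and Horel, 2021), where the pair $(X,Y)$ can be reduced to one binary variable. Self-equitability only allows $X$ and $Y$ to be transformed separately. The minimax lower bounds of Lepski et al. (1999), Cai and Low (2011), Jiao et al. (2018) and Han et al. (2020) concern $L_r$ norms, and use the polynomial approximation error of a given integrand. We use their moment-matching method, but must derive the lack of smoothness from the axioms.

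Our contributions are: (1) a Pinsker inequality, with an exponent below two, for all regular measures with both equitability properties; (2) a construction showing that the exponent can be forced arbitrarily close to two; (3) a minimax lower bound for all regular robust-equitable measures, which shows that RCD has the best possible polynomial rate; and (4) an equitable measure that gives up one regularity condition and has a faster rate.

Section 2 introduces regular measures and compares them with RCD. Section 3 studies their estimation. Section 4 examines the assumptions through examples, and Section 5 concludes. The theorems are proved in the appendices.

## 2. Regular Robust-Equitable Measures

We identify a copula with its probability measure on $I^d=[0,1]^d$, $d\ge2$, and write $\Pi$ for the independence copula. A copula is *singular* if it is concentrated on a Lebesgue null set. A dependence measure is a map $D$ from copulas to $[0,1]$. With $\|\cdot\|_1$ the total variation norm and $c$ the density of the absolutely continuous part of $C$,
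$$\mathrm{RCD}(C)=\tfrac12\|C-\Pi\|_1=\int(1-c)_+ .$$
We write $C_t=tC+(1-t)\Pi$. The letters $K$ and $\kappa$ denote positive constants whose values may change.

### 2.1 Equitability and Regularity

**Definition 1** *$D$ is robust-equitable if $D(C_p)=p$ for every singular copula $C$ and every $p\in[0,1]$.*

**Definition 2** *A bivariate $D$ is self-equitable if $D[X;Y]=D[f(X);Y]$ whenever $X$, $f(X)$ and $Y$ are continuous variables and $X,Y$ are conditionally independent given $f(X)$, and likewise for functions of $Y$.*

To the definitions of Ding et al. (2017) and Kinney and Atwal (2014), we add three conditions.

**Definition 3** *$D$ is regular if, for all copulas and all $t\in[0,1]$:*

- *(R1) $D(C)\le D(C')$ implies $D(C_t)\le D(C'_t)$;*
- *(R2) $D(tC+(1-t)C')\le\max\{D(C),D(C')\}$;*
- *(R3) $D$ is lower semicontinuous under weak (equivalently, uniform) convergence of copulas.*

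*$D$ is Lipschitz if $|D(C)-D(C')|\le K\|C-C'\|_1$.*

Condition (R1) says that adding the same background noise to two features does not reverse their order. Condition (R2) says that pooling two populations with the same marginals cannot give more dependence than both have. Condition (R3) allows a high score to be certified from data: the infimum of $D$ over a Kolmogorov–Smirnov confidence band is then a consistent lower confidence bound, as in Donoho (1988).

Any continuous, strictly increasing function of a lower semicontinuous norm of $C-\Pi$ is regular. This covers RCD, the measures of Schweizer and Wolff (1981), the coefficient of Chatterjee (2021), and Rényi's maximal correlation.

**Lemma 1** *If $D$ is robust-equitable and satisfies (R1), then $D(C_t)=tD(C)$. If it also satisfies (R2), then*
$$|\lambda(C-\Pi)|_D:=\lambda D(C),\qquad\lambda\ge0,$$
*defines a positively homogeneous, subadditive functional. In particular $D$ is convex, and*
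$$D(C)\le D(B)+t\quad\text{whenever the copulas satisfy } C\ge(1-t)B\text{ as measures}.\tag{1}$$

To see this, let $q=D(C)$ and let $C'$ be singular. Then $D(C)=D(C'_q)$, and (R1), used in both directions, gives $D(C_t)=D(C'_{qt})=qt$. So $|\cdot|_D$ is well defined. If $a>|g|_D$ and $a'>|g'|_D$, then for small $t$ both $\Pi+tg/a$ and $\Pi+tg'/a'$ are copulas with $D<t$. Mixing them in the ratio $a:a'$ gives $|g+g'|_D\le a+a'$ by (R2). Finally, (1) follows from convexity and $D\le1$.

Every bounded function $g$ with zero marginals lies in the domain of $|\cdot|_D$, and $|g|_D\le\|g\|_\infty$.

### 2.2 From Singular Copulas to Copulas with Densities

For an absolutely continuous copula, let $H(C)=\int\sqrt c$. We use the elementary relations
$$\tfrac12\int(\sqrt c-1)^2=1-H(C)\le\mathrm{RCD}(C),\qquad |H(C)-H(C')|\le\|C-C'\|_1^{1/2}.\tag{2}$$

The next lemma underlies all our lower bounds. It finds a base copula at which $D$ must react to *every* sufficiently fine perturbation that reduces $H$.

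**Lemma 2** *Let $D$ be robust-equitable and satisfy (R3). Let $\mathcal G$ be a family of absolutely continuous copulas containing $\Pi$. Let $h_j,e_j\in(0,1)$ satisfy $\sum h_j=\infty$ and $\sum e_j<1$. Then there are an index $j$, a copula $B\in\mathcal G$ and a weak neighborhood $\mathcal O$ of $B$ such that*
$$C\in\mathcal G\cap\mathcal O,\quad H(C)\le(1-h_j)H(B)\quad\Longrightarrow\quad D(C)>D(B)+e_j.$$

Suppose not. Start with $B_0=\Pi$, and let $\mathcal O_0$ be the set of all copulas. Given $B_{j-1}\in\mathcal O_{j-1}$, we can choose $B_j\in\mathcal G\cap\mathcal O_{j-1}$ with
$$H(B_j)\le(1-h_j)H(B_{j-1}),\qquad D(B_j)\le D(B_{j-1})+e_j.$$
RCD is lower semicontinuous, being a supremum of integrals of continuous functions. By (2), $B_j$ therefore has an open neighborhood $\mathcal O_j$, with closure in $\mathcal O_{j-1}$, on which $\mathrm{RCD}>1-H(B_j)-1/j$.

The set of copulas is compact, so $(B_j)$ has a cluster point $C$, which lies in every $\mathcal O_j$. As $H(B_j)\to0$, we get $\mathrm{RCD}(C)=1$. Hence $C$ is singular and $D(C)=1$. But (R3) gives $D(C)\le\sum e_j<1$, a contradiction.

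This is an abstract form of the Riesz product construction, with singularity tracked by $H$ as in Kakutani (1948).

**Remark:** For Lipschitz measures, Definition 1 is unchanged if it is imposed only on copulas whose *closed* support is null. Indeed, a singular copula is approximated in $\|\cdot\|_1$ by restricting it to a compact null set and completing the marginals with a comonotone coupling.

### 2.3 A Pinsker Inequality and Its Sharpness

We first show that an equitable measure cannot overlook a relationship that RCD regards as strong.

**Theorem 3** *Let the bivariate measure $D$ be regular, robust-equitable and self-equitable. Then there are $\kappa>0$ and $\beta<2$, depending on $D$, such that*
$$D(C)\ge\kappa\,\mathrm{RCD}(C)^\beta\quad\text{for every copula }C.\tag{3}$$

The proof is in Appendix A. In particular, $D$ vanishes only at independence, although we did not assume this. Screening features at the threshold $D\ge\kappa\epsilon^\beta$ retains every feature with $\mathrm{RCD}\ge\epsilon$.

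Since $D$ and RCD both scale linearly under background noise, one might expect $\beta=1$. This is false, and nothing more than $\beta<2$ can be asserted.

**Theorem 4** *For every $\beta<2$, there is a regular, Lipschitz, robust-equitable and self-equitable measure $D$ with*
$$\inf_{C\ne\Pi}\frac{D(C)}{\mathrm{RCD}(C)^\beta}=0.$$

The measure, constructed in Appendix B, is nearly blind to a sequence of random checkerboards with truncated $\alpha$-stable entries. Their heavy tails prevent these checkerboards from being assembled into a singular copula, so robust-equitability survives. Stable laws play a similar extremal role in Banach space theory (Maurey and Pisier, 1976).

## 3. Statistical Estimation Errors

As in Ding et al. (2017), we observe $n$ independent draws from $C$. Our lower bounds then hold also when the marginals are unknown. The minimax risk over a family $\mathfrak F$ is
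$$\mathcal R_n(D,\mathfrak F)=\inf_{\hat D}\sup_{C\in\mathfrak F}E|\hat D-D(C)|.$$

We consider three families:

- $\mathfrak H(s,L)$ consists of the copulas for which $c-1$ has Hölder norm of order $s$ at most $L$. The case $s=1$ is the Lipschitz case.
- $\mathfrak C$, the family of Ding et al. (2017), consists of the absolutely continuous copulas for which $\min(c,M)$ is $M_1$-Lipschitz, where $M>1$. It contains $\mathfrak H(1,L)$ for small $L$.
- $\mathfrak B_N$ consists of the checkerboard copulas, whose densities are constant on the $N^d$ cells of side $1/N$.

Let $r_n=(\log n/n)^{s/(2s+d)}$.

### 3.1 Lower Bounds for All Regular Robust-Equitable Measures

**Theorem 5** *Let $D$ be regular and robust-equitable. For all $s,L>0$ and all large $n$,*
$$\frac{\kappa\,r_n}{(\log n)^2}\le\mathcal R_n(D,\mathfrak H(s,L))\le Kr_n.\tag{4}$$

Self-equitability is not needed here. Up to logarithms, estimating the single number $D(C)$ is as hard as estimating the whole density.

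Theorem 6 of Ding et al. (2017), with bandwidth $n^{-1/(d+2)}$, gives $\mathcal R_n(\mathrm{RCD},\mathfrak C)\le Kn^{-1/(d+2)}$. By (4) with $s=1$, no regular robust-equitable measure improves on this by a power of $n$.

For Lipschitz measures the bound can be sharpened, and (R2) is unnecessary.

**Theorem 6** *Let $D$ be Lipschitz and robust-equitable, and satisfy (R1) and (R3).*

*(a) For all $s,L>0$ and large $n$, $\mathcal R_n(D,\mathfrak H(s,L))\ge\kappa\,r_n/\log n$.*

*(b) For all large powers of two $N$ and all $n\ge N^d\log N$,*
$$\mathcal R_n(D,\mathfrak B_N)\ge\kappa\sqrt{\frac{N^d}{n\log N}}.$$

Appendix C proves both theorems.

Jiao et al. (2018, Theorem 2) estimate the $L_1$ distance to a known distribution on $S$ points with mean squared error $O(S/(n\log n))$, provided $\log n=O(\log S)$. Their sample size is Poisson, and passing to a fixed sample size does not change this order. Taking $S=N^d$ and using part (b), we obtain, for any fixed $a$,
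$$\mathcal R_n(D,\mathfrak B_N)\ge\kappa\,\mathcal R_n(\mathrm{RCD},\mathfrak B_N),\qquad N^d\log N\le n\le N^a.$$
In this range RCD is the easiest of these measures to estimate, up to a constant factor.

### 3.2 A Faster Rate Without Noise Invariance

Put $M_0=(M+1)/2$, and let $\phi(x)$ be the average of $\min(x,\gamma)$ over $\gamma\in[1,M_0]$. Define the *smoothed RCD* by
$$\mathrm{SRCD}(C)=1-\int\phi(c)=\frac1{M_0-1}\int_1^{M_0}\sup_A\,[C(A)-\gamma\Pi(A)]\,d\gamma.$$
It is robust-equitable because $\phi(x)=x$ on $[0,1]$. It vanishes only at $\Pi$ because $\phi(x)<x$ for $x>1$. It is an $f$-divergence and hence self-equitable. The second formula shows that it is Lipschitz and satisfies (R2) and (R3).

**Theorem 7** *Let $\hat c$ be the histogram with $N=\lceil n^{1/(d+2)}\rceil$ bins per axis, and let $\widehat{\mathrm{SRCD}}=1-\int\phi(\hat c)$. Then*
$$\sup_{C\in\mathfrak C}E|\widehat{\mathrm{SRCD}}-\mathrm{SRCD}(C)|\le Kn^{-2/(d+2)}.$$

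Appendix D gives the proof, a second-order expansion of the usual kind for smooth integral functionals (see Birgé and Massart, 1995). In two dimensions, imposing (R1) thus slows the attainable rate from $n^{-1/2}$ to $n^{-1/4}$, up to logarithms.

## 4. Examples

**Other equitable measures.** For $1\le q<\infty$, the measure $\|(1-c)_+\|_q$ is the $q$-th root of an $f$-divergence and scales linearly under background noise. It is regular, robust-equitable and self-equitable, and equals RCD when $q=1$. Theorem 4 supplies further examples.

**Without (R1).** SRCD satisfies all the other assumptions and violates (4). It also violates (3), since $\mathrm{SRCD}(C_t)=O(t^2)$ when $C$ has a bounded density.

**Without (R3).** The mass of the singular part of $C$ satisfies all the other assumptions. It vanishes on every copula with a density, so (3) and (4) both fail.

**Functional signals only.** The measure $4\sup_{A,A'}|(C-\Pi)(A\times A')|$ is regular and self-equitable. It equals $p$ on $C_p$ whenever $C$ is carried by the graph of a function. Consider, however, the checkerboard density $1+\Gamma\otimes\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$, where $\Gamma$ is an $N\times N$ Hadamard matrix. Its RCD is $1/2$, while this measure is at most the maximal correlation, which is $N^{-1/2}$. So Theorem 3 needs Definition 1 to cover more than graphs of functions.

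## 5. Conclusions and Discussions

Robust-equitability is stated for singular signals, but for regular measures it constrains the values on smooth copulas too. It fixes the minimax exponent over every Hölder ball. Together with self-equitability, it forces a Pinsker inequality with an exponent below two. These results support the choice of RCD within a class much larger than the copula distances.

The constants obtained through Lemma 2 are not explicit. We have not closed the logarithmic gap in (4), nor decided whether (R2) can be removed from Theorems 3 and 5.

## Appendix A. Proof of Theorem 3

Here $E$ denotes integration against $\Pi$, and $g_-=\max(-g,0)$. Let $\mathcal V$ be the space of functions on $I^2$ that are constant on the cells of some dyadic grid and have zero row and column integrals. For $m$ a power of two, let $g^{(m)}(u,v)=g(mu\bmod1,\,mv\bmod1)$.

**Consequences of self-equitability.** Definition 2 gives $|g^{(m)}|_D=|g|_D$ for $g\in\mathcal V$. It also shows that permuting the rows or columns of a grid does not change $D$. Averaging $g$ over a set of rows, or of columns, is a convex combination of such permutations, so it does not increase $|g|_D$. Averaging over the rows and then the columns that miss a dyadic square $Q$ of side at least $1/m$ gives
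$$|1_Q\,g^{(m)}|_D\le|g|_D.\tag{5}$$

It suffices to prove (3) for dyadic checkerboards. Indeed, let $\bar C$ be the $m\times m$ checkerboard approximation of $C$. Split each row and column into $l$ strips, and average $C$ over the $l^2$ pairs of cyclic shifts of these strips. The averages converge to $\bar C$ as $l\to\infty$, so $D(\bar C)\le D(C)$ by convexity and (R3). Also $\liminf_m\mathrm{RCD}(\bar C)\ge\mathrm{RCD}(C)$.

**An inequality at one scale.** We claim that
$$E\min(g_-,1)^2\le K\{|g|_D+E(g_--1)_+\}\qquad\text{for all }g\in\mathcal V.\tag{6}$$

Let $\mu=E(g_--1)_+$. We may assume $g\ne0$ and $\mu<1$. Then $\tilde g=\max(g,-1)-\mu$ has mean zero and is at least $-2$. Put $\nu=E(e^{-\tilde g}-1+\tilde g)$ and $\ell=\lceil1/\nu\rceil$. We have
$$\tfrac12E\min(g_-,1)^2\le\nu\le7,\qquad1\le\ell\nu\le8,$$
so it suffices to bound $\nu$.

If $g$ is constant on the $m\times m$ grid, let
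$$S=\sum_{i=0}^{\ell-1}g^{(m^i)},\qquad\tilde S=\sum_{i=0}^{\ell-1}\tilde g^{(m^i)}.$$
Each sum has independent, identically distributed terms under $\Pi$. Moreover $|S|_D\le\ell|g|_D$, $E|S-\tilde S|\le2\ell\mu$, and $2\le Ee^{-\tilde S}=(1+\nu)^\ell\le e^8$.

For $x\ge-2$ we have $e^{-2x}-1+2x\le K_0(e^{-x}-1+x)$ with an absolute constant $K_0$. Hence $Ee^{-2\tilde S}\le e^{8K_0}$. By the Paley–Zygmund inequality,
$$\Pi(\tilde S\le-0.4)\ge\Pi(e^{-\tilde S}\ge3/2)\ge8q$$
for an absolute constant $q>0$, which we take to be a power of $1/2$.

For $\lambda>0$, set $\eta(\lambda)=e^{-1/(2\lambda)}$ and $t(\lambda)=2(e^8+2)\eta(\lambda)/q$. Let $\lambda_j=(j+j_0)^{-1/2}$, with $j_0$ so large that $5\eta(\lambda_j)\le q$ and $t(\lambda_j)\le\lambda_j/10$ for all $j$, and $\sum_j2t(\lambda_j)<1$. Apply Lemma 2 to the dyadic checkerboard copulas, with $h_j=q\lambda_j^2/100$ and $e_j=2t(\lambda_j)$. This fixes values $\lambda,\eta,t$ and a copula $B$, with density $b$ on an $m_0\times m_0$ grid. None of these depends on $g$.

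If $\ell\mu>\eta$, then $\nu\le8\mu/\eta$ and (6) holds. Suppose therefore that $\ell\mu\le\eta$. Markov's inequality gives $\Pi(S\le-0.3)\ge8q-20\eta\ge4q$.

We now turn $\lambda S$ into an admissible perturbation. The function $w=(-\lambda S-1/2)_+$ satisfies $w\le\eta e^{-\tilde S}+|S-\tilde S|$, so $Ew\le qt/2$. On a fine enough grid, select the proportion $q$ of rows on which the integral of $w$ is largest, and likewise for columns. Let $P$ average over the selected rows and then over the selected columns. Every row and column integral of $Pw$ is at most $Ew/q\le t/2$.

Subtract the row and column integrals from $Pw$ and add $Ew$. This gives $w^\circ\in\mathcal V$ with $|w^\circ-Pw|\le t$, and in particular $w^\circ\ge-t$. Then
$$G:=\lambda PS+w^\circ\ge P(\lambda S+w)-t\ge-\tfrac12-t\ge-1,$$
so $1+G$ is a copula density.

The part of $\{S\le-0.3\}$ outside the selected rows and columns has measure at least $2q$. On it, $G\le\max(\lambda S,-1/2)+t\le-\lambda/5$. By (2), $H(1+G)\le1-q\lambda^2/100$.

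Let $C$ have density $b\,(1+G^{(m')})$, with $m'$ a large power of two. This is a checkerboard copula in $\mathcal O$, and $H(C)=H(B)H(1+G)$. Lemma 2 gives $D(C)>D(B)+2t$.

On the other hand, $b\,(1+(w^\circ)^{(m')})$ is a copula density that is at least $(1-t)b$. The values of $b$ on its cells sum to $m_0^2$. Hence (1), subadditivity and (5) give
$$D(C)\le D(B)+t+\lambda\,|b\,(PS)^{(m')}|_D\le D(B)+t+m_0^2\,\ell\,|g|_D.$$
Thus $\nu\le8/\ell\le8m_0^2|g|_D/t$, which proves (6).

**Improving the exponent.** The last step follows the idea of Gehring's (1973) lemma. Let $1+g$ be the density of a dyadic checkerboard $C\ne\Pi$. Then $g_-\le1$ and $\rho:=\mathrm{RCD}(C)=Eg_-$. Define
$$F(x)=\int_0^x\{E(g_--y)_++D(C)\}\,dy=\tfrac12E\min(g_-,x)^2+xF'(x).$$
Applying (6) to $g/x$ gives $F(x)\le K_1xF'(x)$, where $K_1=1+K/2$. Therefore $x^{-1/K_1}F(x)$ is nondecreasing.

Since $E(g_--y)_+\ge\rho-y$, we have $F(\rho)\ge\rho^2/2$. Since $F'(1)=D(C)$,
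$$K_1D(C)\ge F(1)\ge\rho^{-1/K_1}F(\rho)\ge\tfrac12\rho^{2-1/K_1}.$$
This is (3) with $\beta=2-1/K_1$. ∎

## Appendix B. Proof of Theorem 4

Fix $\alpha$ with $\max(1,\beta)<\alpha<2$. Let $Z$ be a standard symmetric $\alpha$-stable variable, and let $Z_R$ be $Z$ clipped to $[-R,R]$. A linear combination of independent copies of $Z$ is distributed as a multiple of $Z$. Also $\Pr(|Z|>z)\asymp z^{-\alpha}$ for $z\ge1$, so $E|Z-Z_R|\le KR^{1-\alpha}$.

**A heavy-tail inequality.** Let $U_T(x)=\sqrt{T^2+x^2}-T$. There is a constant $K_\alpha$ such that $W_T(x)=U_T(x)-K_\alpha|x|$ satisfies
$$EW_T(x+\sigma Z)\le W_T(x)\qquad\text{for all }x\in\mathbb R,\ \sigma\ge0,\ T>0.\tag{7}$$
Indeed, $|U_T'|\le1$ and $U_T''(x)\le1/|x|$. By the symmetry of $Z$,
$$EU_T(x+\sigma Z)-U_T(x)\le2E\min(\sigma^2Z^2/|x|,\ \sigma|Z|),$$
while $E|x+\sigma Z|-|x|=E(\sigma|Z|-|x|)_+$. Both right-hand sides are of exact order $\sigma(1+|x|/\sigma)^{1-\alpha}$, because $1<\alpha<2$.

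**Random matrices.** For an $N\times N$ matrix $\Gamma$, let $\mathcal K(\Gamma)$ be the closed convex hull in $L_2(I^2)$ of the functions $\Gamma_{\varphi(u),\psi(v)}$. Here $\varphi$ and $\psi$ range over the measurable maps that take each value in $\{1,\dots,N\}$ on a set of measure $1/N$. This set is weakly compact, and we use two further properties.

First, sampling the terms of a convex combination (Maurey's argument) shows that each element is within $2\max|\Gamma_{ij}|/\sqrt r$ in $L_2$ of an average of $r$ generators.

Second, $\mathcal K(\Gamma)$ is preserved when a Markov kernel that preserves Lebesgue measure is applied to either variable. Such kernels send a generator to $\sum\Gamma_{ij}a_i(u)b_j(v)$, where $(a_i)$ and $(b_j)$ are partitions of unity with integrals $1/N$. This is a weak limit of generators: cut each interval $J$ of a fine partition into pieces of lengths $\int_Ja_i$, and do the same for the $b_j$.

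**Lemma 8** *For $R\ge1$ and $\epsilon>0$, there is a square matrix $\Gamma$ with zero row and column sums, entries bounded by $2R$, and mean absolute entry at least $\frac12E|Z_1|$, such that*
$$\int_{A\times A'}W(G)\le\Pi(A\times A')\sup_\xi EW(\xi)+\epsilon\tag{8}$$
*for all $G\in\mathcal K(\Gamma)$, all Borel sets $A,A'$, and all 1-Lipschitz $W$ with $W(0)=0$. Here $\xi$ ranges over the finite convex combinations of independent copies of $Z_R$.*

Take a large $N\times N$ matrix $\Gamma$ of independent copies of $Z_R$. By Hoeffding's inequality, centering its rows and columns changes all entries by $o(1)$ with probability tending to one. Together with the law of large numbers, this leaves only (8) to be proved, for the uncentered matrix. By Maurey's argument and a finite net of Lipschitz functions on $[-R,R]$, we may fix $r$ and $W$, and assume $G=r^{-1}\sum_l\Gamma_{\varphi_l(u),\psi_l(v)}$.

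A *type* is an element $x=(i_1,\dots,i_r,\chi)$ of $\{1,\dots,N\}^r\times\{0,1\}$. For a second type $y=(j_1,\dots,j_r,\chi')$, put
$$\Delta(x,y)=\chi\chi'\Big\{W\Big(\tfrac1r\textstyle\sum_l\Gamma_{i_lj_l}\Big)-EW\Big(\tfrac1r\sum_l\Gamma_{i_lj_l}\Big)\Big\}.$$
Fix two lists of $N$ types, and let $\bar\Delta$ be the average of $\Delta$ over the $N^2$ pairs. Let $p_l$ and $q_l$ be the empirical distributions of the $l$-th coordinates in the two lists.

Changing $\Gamma_{ij}$ changes $\bar\Delta$ by at most $2Rr^{-1}\sum_lp_l(i)q_l(j)$. The squares of these bounds sum to at most $4R^2\sigma^2$, where $\sigma^2=r^{-1}\sum_l\|p_l\|_2^2\|q_l\|_2^2$. McDiarmid's inequality gives
$$\Pr\big(\bar\Delta>4R\sigma\sqrt{rN\log N}\big)\le N^{-8rN}.$$
There are at most $N^{4rN}$ pairs of lists. So with probability tending to one, $\bar\Delta\le4R\sigma\sqrt{rN\log N}$ for all of them.

Fix such a matrix. Given any $\varphi_l,\psi_l,A,A'$, form the lists by evaluating $x(u)=(\varphi_1(u),\dots,\varphi_r(u),1_A(u))$ and the corresponding $y(v)$ at independent uniform points. Then $E\|p_l\|_2^2$ and $E\|q_l\|_2^2$ are at most $2/N$, so $E\sigma\le2/N$. Averaging over the points gives
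$$\iint\Delta(x(u),y(v))\,du\,dv\le8R\sqrt{r\log N/N}\to0,$$
which proves the lemma.

**The measure.** Let $R_j=2^{j^2}$ and $a_j=2^{-j}R_j^{\alpha-1}$. We define sets $\mathcal K_j$ recursively. By Maurey's argument, there is $n_j\ge n_{j-1}$ such that each element of $\mathcal K_1+\dots+\mathcal K_{j-1}$ is within $2^{-j}$ in $L_1$ of a step function on a partition of $I^2$ into at most $n_j$ Borel rectangles. Take $\Gamma_j$ from Lemma 8 with $R=R_j$ and $\epsilon=2^{-j}/(a_jn_j)$, and let $\mathcal K_j=a_j\mathcal K(\Gamma_j)$.

Taking $W(x)=\pm x$ in (8) gives
$$\Big|\int_{A\times A'}G\Big|\le\frac{2^{-j}}{n_j},\qquad G\in\mathcal K_j.\tag{9}$$
For $S\in\mathcal K_1+\dots+\mathcal K_{j-1}$, $G\in\mathcal K_j$ and all $T>0$, we also have
$$\int W_T(S+G)\le\int W_T(S)+K2^{-j}.\tag{10}$$
To see this, replace $S$ by its step approximation. On a rectangle where that approximation equals $z$, apply (8) to
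$$W(x)=\frac{W_T(z+a_jx)-W_T(z)}{(K_\alpha+1)a_j}.$$
Removing the clipping and using (7) gives $\sup_\xi EW(\xi)\le KR_j^{1-\alpha}=K2^{-j}/a_j$. Summing over the rectangles gives (10).

Let $\mathcal F$ be the convex set of functions $f:I^2\to[0,1]$ that are finite sums of products of bounded Borel functions of $u$ and of $v$. Put $\pi_j(f)=\sup_{G\in\mathcal K_j}\int fG$, which is nonnegative because $0\in\mathcal K_j$. Define
$$D(C)=\sup\Big\{\int f\,d(C-\Pi):\ f\in\mathcal F,\ \pi_j(f)\le1\text{ for all }j\Big\}.$$

This measure takes values in $[0,1]$, is convex and Lipschitz, and satisfies $D(C_t)=tD(C)$. Each map $C\mapsto\int f\,dC$ is weakly continuous on copulas, since the factors of $f$ can be approximated in $L_2(I)$ by continuous functions. Hence $D$ is regular.

Let $U,V,V'$ be a Markov chain of uniform variables. If $f$ is admissible, so is $f'(u,v)=E[f(u,V')\mid V=v]$, because each $\mathcal K_j$ is preserved by the reverse kernel. Thus $D[U;V']\le D[U;V]$, and the same holds in the first argument. Using this inequality in both directions gives self-equitability.

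The checkerboard density $1+\Gamma_j/(2R_j)$ has $\mathrm{RCD}\ge\kappa/R_j$ and $D\le1/(2R_ja_j)=2^{j-1}R_j^{-\alpha}$. Along these copulas, $D/\mathrm{RCD}^\beta\to0$.

**Robust-equitability.** It remains to show that $D(C)=1$ for singular $C$. For every $f\in\mathcal F$,
$$\int f\,d(C-\Pi)-\sum_j\pi_j(f)\le D(C),$$
since the left side is negative if $f$ is not admissible. By (9), $\sum_j\int fG_j$ is a continuous affine function on the product of the weakly compact sets $\mathcal K_j$. The minimax theorem for bi-affine functions with one compact factor (Fan, 1953) gives $G_j\in\mathcal K_j$ such that
$$\int f\,d(C-\Pi)-\sum_j\int fG_j\le D(C)\qquad\text{for all }f\in\mathcal F.\tag{11}$$
Applying this to $1-f$ gives $\sum_j\int fG_j\le2$.

Let $S_J=G_1+\dots+G_J$, and let $f$ indicate the set where its step approximation is positive. By (9), $|\int fG_j|\le2^{-j}$ for $j>J$. Thus $\int fS_J\le3$ and $\int(S_J)_+\le4$. Since $S_J$ has mean zero, $\Lambda:=\limsup\|S_J\|_1$ is finite.

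Now sum (10) over $J_0<j\le J$, and use $U_T(x)\ge(|x|-T)_+$:
$$\limsup_{J\to\infty}\int(|S_J|-T)_+\le\int U_T(S_{J_0})+K_\alpha(\Lambda-\|S_{J_0}\|_1)+K2^{-J_0}.$$
The right side can be made arbitrarily small by choosing first $J_0$ and then $T$. So $(S_J)$ is uniformly integrable, and a subsequence converges weakly in $L_1$ to a function $S$.

Then (11) reads $\int f\,dC-\int f\,(1+S)\le D(C)$. Since $C$ is singular, there are finite unions of dyadic squares whose area tends to zero and whose $C$-mass tends to one. Their indicators give $D(C)\ge1$. ∎

## Appendix C. Proofs of Theorems 5 and 6

For the upper bound in (4), Lemma 1 gives $|D(C)-D(C')|\le\|c-c'\|_\infty$. The standard piecewise polynomial projection estimator satisfies $E\|\hat c-c\|_\infty\le Kr_n$ over $\mathfrak H(s,L)$. It suffices to evaluate $D$ at the point nearest to $\hat c$ in a finite $r_n$-net of this family.

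For the lower bounds, we construct two random perturbations with many equal moments. Lemma 2 forces $D$ to react to one of them, while the other is too small to increase $D$ appreciably. Background noise then makes them indistinguishable.

**Lemma 9** *Let $\zeta$ take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. For $\tau\in(0,1)$ and $k\ge1$, there are mean-zero variables $\xi^0,\xi^1\in[-A,A]$, coupled with $\zeta$, that have equal moments up to order $k$ and satisfy $E|\xi^0|\le\tau$ and $E|\xi^1-\zeta|\le\tau$. We can arrange either*

*(i) $A=9k^2/\tau$, with $\xi^0\ge-\tau$ and $\xi^1\ge-2$; or*

*(ii) $A=9k/\tau$.*

In case (i), let $J^*=[-1,8k^2/\tau]$ and $J=[1,8k^2/\tau]$. In case (ii), let $J^*=[-8k/\tau,8k/\tau]$ and $J=J^*\setminus(-1,1)$. For a polynomial $Q$ of degree less than $k$, the inequality of Markov in case (i), or of Bernstein in case (ii), gives $\sup_{[-1,1]}|Q'|\le\frac\tau4\sup_{J^*}|Q|$. It follows that $\sup_{J^*}|Q|\le2\sup_J|Q|$, and that $\frac14|Q(1)-Q(-1)|\le\frac\tau4\sup_J|Q|$.

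By the Hahn–Banach theorem, $\frac14\{Q(1)-Q(-1)\}=\int Q\,d\rho$ for all such $Q$, where $\rho$ is a signed measure on $J$ with total variation at most $\tau/4$. Put $\sigma(dx)=\rho(dx)/x$. Then $\int|x|\,d|\sigma|\le\tau/4$, and $E\zeta^r=\int x^r\,d\sigma$ for $1\le r\le k$.

Let $\xi^0$ have law $\sigma_+$ with the remaining mass at zero. Let $\xi^1=\zeta$, except on a part of $\{\zeta=0\}$ of probability $\sigma_-(J)$, where it is distributed according to $\sigma_-$. The first $k$ moments agree. Subtracting the common mean, whose absolute value is at most $\tau/4$, proves the lemma.

We use case (i) for Theorem 5 and case (ii) for Theorem 6.

**The perturbations.** For Hölder balls, let $\mathcal G$ be the copulas with smooth, strictly positive densities on $I^d$, and let $\psi\not\equiv0$ be smooth, supported in $I$, with values in $[0,1]$. For Theorem 6(b), let $\mathcal G$ be the strictly positive dyadic checkerboards, and let $\psi=1_{[0,1)}$. By strict concavity,
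$$\theta:=E\int_{I^d}\Big(1+\tfrac\zeta4\prod_l\psi(z_l)\Big)^{1/2}dz<1.$$
Apply Lemma 2 with $h_j=(1-\theta)/2$ and $e_j=2^{-j-1}$. It provides $B$ with density $b$, a neighborhood $\mathcal O$, and a gap $\delta=e_j$. Fix $\tau\le\delta/3$ with $\sqrt\tau<(1-\theta)H(B)/2$. For Theorem 6, also require $K_D\tau\le\delta/3$, where $K_D$ is the Lipschitz constant of $D$.

Let $k=\lceil2d\log_2N\rceil$. Index the cells of side $1/N$ by $i\in\{0,\dots,N-1\}^d$, and let $b_i$ be the infimum of $b$ on cell $i$. For an array $x=(x_i)$, define
$$g_i(z)=\prod_{l=1}^d\Big\{\psi(Nz_l-i_l)-\frac1N\int\psi\Big\},\qquad G[x]=\frac14\sum_ib_ix_ig_i.$$
Each $g_i$ has zero marginals and $\int g_i^2\le N^{-d}$, and $\sum_i|g_i|\le2^d$. Let $G^*[x]$ be defined in the same way without the centering constants.

Now let $\xi^0,\xi^1,\zeta$ denote arrays of the variables in Lemma 9, independent across cells. Their entries are $O(\log^2N)$. As $N\to\infty$, each of the three arrays $x$ satisfies the following in probability.

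- $\|G[x]-G^*[x]\|_\infty\to0$. On expanding the product, each extra term is bounded by an average of $b_ix_i$ over a coordinate subgrid of at least $N$ cells. There are at most $(2N)^d$ such subgrids, so Hoeffding's inequality applies.
- The integral of $G[x]$ over any fixed box tends to zero, since it has mean zero and variance $O(A^2N^{-d})$.

By the first fact and Chebyshev's inequality, $H(b+G[\zeta])\to\theta H(B)$ in probability. For the same reasons, $\|G[\xi^0]\|_1\le\tau$ and $\|G[\xi^1-\zeta]\|_1\le\tau$ with probability tending to one. By the second fact, $b+G[\zeta]\in\mathcal G\cap\mathcal O$ with probability tending to one. Lemma 2 then gives $D(b+G[\zeta])>D(B)+\delta$.

**Separation.** For a small constant $\eta$, put
$$\epsilon=\frac\eta A\sqrt{\frac{kN^d}n},\qquad c[x]=1+\epsilon\,(b-1+G[x]).$$
In all our applications $kN^d/n$ is bounded. So for small $\eta$ we have $\epsilon\le1$, and $c[x]$ is a copula density with $c[x]\ge1/2$ whenever $\max|x_i|\le A$. We claim that, with probability tending to one,
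$$D(c[\xi^0])\le\epsilon\{D(B)+\delta/3\},\qquad D(c[\xi^1])\ge\epsilon\{D(B)+2\delta/3\}.\tag{12}$$

For Theorem 6, Lemma 1 gives $D(c[0])=\epsilon D(B)$ and $D(c[\zeta])>\epsilon\{D(B)+\delta\}$. Passing from $0$ to $\xi^0$, or from $\zeta$ to $\xi^1$, changes $D$ by at most $K_D\epsilon\tau$. This proves (12).

For Theorem 5, the one-sided bounds in Lemma 9(i) and the two facts above give $b+G[\xi^0]\ge(1-\tau)b$ and $b+G[\xi^1]\in\mathcal G\cap\mathcal O$, with probability tending to one. By (1), the first density has $D\le D(B)+\tau$. By (2), the second has $H\le\theta H(B)+\sqrt\tau+o(1)$, so it has $D>D(B)+\delta$ by Lemma 2. Lemma 1 again gives (12).

**Indistinguishability.** We change the law of the array from that of $\xi^0$ to that of $\xi^1$, one cell at a time. Conditionally on the other cells, $c[x]=c_0+x_i\varphi$, where $c_0\ge1/2$ is a density and $\varphi=\epsilon b_ig_i/4$. Let $\chi=\int\varphi^2/c_0$. For small $\eta$,
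$$nA^2\chi\le\eta^2k\|b\|_\infty^2/8\le k/(4e).$$

The likelihood ratio of the sample with respect to $c_0^{\otimes n}$ is $\sum_rx_i^rV_r$. Here $V_r$ is the $r$-th elementary symmetric polynomial in the values of $\varphi/c_0$ at the observations. Under $c_0^{\otimes n}$ the $V_r$ are orthogonal, with $EV_r^2=\binom nr\chi^r$.

Since the first $k$ moments of $x_i$ agree, the squared $L_1$ distance between the two mixtures is at most
$$\sum_{r>k}\frac{4(nA^2\chi)^r}{r!}\le4\sum_{r>k}4^{-r}\le4^{1-k}.$$
Summing the distances over all cells, the two laws of the sample are within $N^d2^{1-k}\le2N^{-d}$ in $L_1$.

Compare any estimator with the midpoint of the two bounds in (12). The error probabilities of the resulting test sum to $1-o(1)$. Hence, for large $N$, the estimator has risk at least $\epsilon\delta/13$ at some $c[x]$.

**The rates.** For Theorem 6(b), $c[x]\in\mathfrak B_N$ once the grid refines that of $B$. Since $A\asymp k\asymp\log N$, we have $\epsilon\asymp\sqrt{N^d/(n\log N)}$, as required.

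For Hölder balls, take $N=\lceil(n/\log n)^{1/(2s+d)}\rceil$, so that $\epsilon A\asymp\eta N^{-s}\asymp\eta r_n$. For every multi-index $a$ we have $\sum_i|\partial^ag_i|\le K_aN^{|a|}$. The Hölder norm of $c[x]-1$ is therefore at most $K\epsilon AN^s\le K\eta$, which is less than $L$ for small $\eta$. Finally, $A\asymp\log^2n$ in case (i) and $A\asymp\log n$ in case (ii). This proves the lower bounds of Theorem 5 and Theorem 6(a). ∎

## Appendix D. Proof of Theorem 7

The function $\phi$ is 1-Lipschitz, has a Lipschitz derivative, and is constant on $[M_0,\infty)$. Changing one observation changes the estimator by at most $2/n$. By the Efron–Stein inequality, its variance is at most $2/n$.

Let $\bar c=E\hat c$ be the cell average of $c$. Taylor's formula gives
$$|E\phi(\hat c)-\phi(\bar c)|\le K\operatorname{Var}\hat c\le K\bar cN^d/n,$$
and the right side integrates to $KN^d/n$.

If $c\ge M_0$ throughout a cell, then $\phi(c)=\phi(\bar c)$ there. Otherwise, for large $N$, the Lipschitz condition forces $c<M$ on the whole cell, and $|c-\bar c|\le K/N$. In the expansion of $\phi(c)$ about $\bar c$, the linear term integrates to zero over the cell. Hence $|\int\phi(c)-\int\phi(\bar c)|\le KN^{-2}$.

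The total risk is at most $K(n^{-1/2}+N^d/n+N^{-2})\le Kn^{-2/(d+2)}$. ∎

## References

R. Agrawal and T. Horel. Optimal bounds between $f$-divergences and integral probability metrics. *Journal of Machine Learning Research*, 22, 2021.

L. Birgé and P. Massart. Estimation of integral functionals of a density. *The Annals of Statistics*, 23:11–29, 1995.

R. C. Bradley, W. Bryc, and S. Janson. On dominations between measures of dependence. *Journal of Multivariate Analysis*, 23:312–329, 1987.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *The Annals of Statistics*, 39:1012–1041, 2011.

S. Chatterjee. A new coefficient of correlation. *Journal of the American Statistical Association*, 116:2009–2022, 2021.

A. A. Ding, J. G. Dy, Y. Li, and Y. Chang. A robust-equitable measure for feature ranking and selection. *Journal of Machine Learning Research*, 18:1–46, 2017.

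D. L. Donoho. One-sided inference about functionals of a density. *The Annals of Statistics*, 16:1390–1420, 1988.

K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39:42–47, 1953.

G. Geenens and P. Lafaye de Micheaux. The Hellinger correlation. *Journal of the American Statistical Association*, 117:639–653, 2022.

F. W. Gehring. The $L^p$-integrability of the partial derivatives of a quasiconformal mapping. *Acta Mathematica*, 130:265–277, 1973.

G. L. Gilardoni. On Pinsker's and Vajda's type inequalities for Csiszár's $f$-divergences. *IEEE Transactions on Information Theory*, 56:5377–5386, 2010.

Y. Han, J. Jiao, and R. Mukherjee. On estimation of $L_r$-norms in Gaussian white noise models. *Probability Theory and Related Fields*, 177:1243–1294, 2020.

J. Jiao, Y. Han, and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 64:6672–6706, 2018.

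S. Kakutani. On equivalence of infinite product measures. *Annals of Mathematics*, 49:214–224, 1948.

J. B. Kinney and G. S. Atwal. Equitability, mutual information, and the maximal information coefficient. *Proceedings of the National Academy of Sciences*, 111:3354–3359, 2014.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253, 1999.

B. Maurey and G. Pisier. Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Mathematica*, 58:45–90, 1976.

D. N. Reshef et al. Detecting novel associations in large data sets. *Science*, 334:1518–1524, 2011.

B. Schweizer and E. F. Wolff. On nonparametric measures of dependence for random variables. *The Annals of Statistics*, 9:879–885, 1981.

S. D. Silvey. On a measure of association. *The Annals of Mathematical Statistics*, 35:1157–1166, 1964.

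X. Yang, M. Azadkia, and T. Wang. Coverage correlation: detecting singular dependencies between random variables. arXiv:2508.06402, 2025.
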